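\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\argmin}{\mathop{\rm arg\,min}}
\def\R{\mathbb{R}}
\def\ep{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\Ball{\mathbb{B}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\be{\boldsymbol{e}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\X{\boldsymbol{X}}
\def\xii{\boldsymbol{\xi}}
\def\tee{\boldsymbol{\theta}}
\def\Sig{\boldsymbol{\Sigma}}
\def\eps{\varepsilon}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

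\title{A Short Convergence Proof for the Distributed\\ First-order Newton-type Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Chen, Liu and Zhang for the distributed First-Order Newton-type Estimator (FONE), with a convex loss and a diverging dimension. The original analysis compares each round with a Newton step, and relies on a general maximal inequality that handles smooth and non-smooth losses by different arguments. We need neither ingredient. Each round is exactly a perturbed gradient descent whose unperturbed fixed point is the pooled empirical risk minimizer. Since subgradients are monotone, the perturbation only has to be bounded on a finite net, where a scalar Chernoff bound suffices. One argument then gives the original rates for both kinds of loss, under weaker conditions. The rates for estimating $\Sig^{-1}\bw$, which are used for inference, follow as a corollary.
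\end{abstract}

\section{Introduction}
\label{sec:intro}

Large datasets are often stored on many machines, and pooling them to compute an estimator can be too costly. Averaging local estimators is cheap, but it leaves their bias in place and so fails when the machines are too numerous. Multi-round methods avoid this difficulty by correcting a local computation with a gradient computed from all the data (see, e.g., \citealp{shamir2014,jordan2019,fan2023}). The distributed First-Order Newton-type Estimator (FONE) of \cite{clz}, a paper we refer to as CLZ, is a method of this kind. It uses only mini-batch subgradients and therefore applies to non-differentiable losses.

Let $\xii,\xii_1,\dots,\xii_N$ be i.i.d., and let $f(\cdot,\xii):\R^p\to\R$ be a convex loss with subgradient $g(\cdot,\xii)$. The target parameter and the empirical risk minimizer (ERM) are
\[
\tee^*=\argmin_{\tee\in\R^p}\ep f(\tee,\xii),\qquad
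\hat\tee\in\argmin_{\tee\in\R^p}\frac1N\sum_{i=1}^N f(\tee,\xii_i).
\]
The main result of CLZ (their Theorems 3.3 and 3.5) concerns the distance from the distributed FONE to $\hat\tee$ after a constant number of rounds, when one machine holds $n$ of the samples. For a smooth loss, this distance is smaller than any prescribed power of $1/n$. For a non-smooth loss, it is of order $(p\log n/n)^\gamma$ for any prescribed $\gamma<1$, up to two further explicit terms.

The proof in CLZ (their Appendices D and F) starts from a ratio-type maximal inequality with five auxiliary conditions, in which oscillations between net points are treated separately for the two kinds of loss. It next shows that one round approximates a Newton step. It then expands that step around $\hat\tee$ and follows the remainders through the rounds, again separately for each kind of loss. Our proof rests on two simplifications.
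\begin{enumerate}
\item \textbf{No Newton step.} The population gradient at the starting point of a round cancels exactly from the update. What remains is a contraction with fixed point $\hat\tee$, plus centered increments of empirical subgradients and the pooled subgradient at $\hat\tee$. There is no Taylor remainder to track.
\item \textbf{No oscillation estimates.} The oscillation of a monotone map near a net point is at most twice one of its increments between nearby net points, in every dimension and without continuity. This deterministic fact replaces the envelope and bracketing arguments, and the assumptions that they require.
\end{enumerate}
The whole proof consists of Appendix \ref{app:main} and the two lemmas of Appendix \ref{app:lemmas}. It uses no result of CLZ, and its only outside input is the standard bound on the size of a Euclidean net.

Several ingredients come from earlier work. The form of the increment bound in Lemma \ref{lem:inc} is that of CLZ, as is the plan of confining the iterates to a ball before running a mean-square recursion. The moment generating function calculation is standard (see, e.g., \citealp{cailiu2011}). The idea of using convexity to extend a subgradient bound from a finite set goes back at least to \cite{niemiro1992}, and Lemma \ref{lem:mono} is a variant of his device suited to increments. Recently, \cite{cftz} proved the non-smooth increment bound for Lipschitz residual losses and piecewise linear costs, by covering arguments and monotone brackets. They use it to transfer population curvature to full-batch subgradient methods. We need the bound for a general convex loss, and we apply it to mini-batches drawn from one machine. The update itself is a version of SVRG \citep{johnson2013}. \cite{cen2020} analyze distributed SVRG directly around the ERM, through the smoothness of the difference between local and global losses. Our analysis of one round is in that spirit, but their results require smooth sample losses.

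Section \ref{sec:method} recalls the algorithm and derives the identity behind the proof. Section \ref{sec:theory} states the results, Section \ref{sec:inf} applies them to inference, and Section \ref{sec:conc} concludes. Proofs are given in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\x'$ for a transpose, and $\Ball(\rho)$ for the closed ball of radius $\rho$ around $\tee^*$. Limits are taken as $n\to\infty$, and $p$ and the model may change with $n$. The constant $C$ may vary from line to line, but does not depend on $n$ or $p$. For a positive and possibly random $\Delta$, $V=O_\pr(\Delta)$ means that $V/\Delta$ is bounded in probability.

\section{Methodology}
\label{sec:method}

\subsection{FONE and its distributed version}

Let $\mathcal H=\{1,\dots,N\}$, and let the first machine hold the samples indexed by $\mathcal H_1=\{1,\dots,n\}$. For $S\subseteq\mathcal H$, put $g_S(\tee)=|S|^{-1}\sum_{i\in S}g(\tee,\xii_i)$. Given a starting point $\y$ and a vector $\ba$, one \emph{round} of FONE computes
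\begin{equation}\label{eq:fone}
\z_0=\y,\qquad \z_t=\z_{t-1}-\eta\{g_{B_t}(\z_{t-1})-g_{B_t}(\y)+\ba\},\quad t=1,\dots,T.
\end{equation}
Each mini-batch $B_t$ is a uniformly random $m$-element subset of $\mathcal H_1$, independent of the data, the inputs and the other mini-batches.

The \emph{distributed FONE} begins with an initial estimator $\hat\tee_0$, which may depend on the data. Its $j$-th round runs \eqref{eq:fone} with $\y=\hat\tee_{j-1}$ and $\ba=g_{\mathcal H}(\y)$, and sets $\hat\tee_j=\z_T$. The output is $\hat\tee_K$. As in CLZ, the number of rounds $K$ is a constant.

The two models treated in CLZ are as follows. We include their conditions {\tt(A2-Log)} and {\tt(A2-QR)}, in which $\xii=(Y,\X)$ and $\bv$ ranges over unit vectors.

\begin{example}[Logistic regression]\label{ex:log}
Here $Y\in\{-1,1\}$ and $g(\tee,\xii)=-Y\X/(1+e^{Y\X'\tee})$. The eigenvalues of $\ep\X\X'$ lie in $[c_1,1/c_1]$, $\|\tee^*\|\le C$, and $\ep\exp\{c_2(\bv'\X)^2\}\le C$, for constants $c_1,c_2>0$.
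\end{example}

\begin{example}[Quantile regression]\label{ex:qr}
Here $g(\tee,\xii)=\X(I\{Y\le\X'\tee\}-\tau)$. The conditional density $\pi_{\X}$ of $Y-\X'\tee^*$ given $\X$ is uniformly bounded and Lipschitz. The eigenvalues of $\ep[\X\X'\pi_{\X}(0)]$ lie in $[c_1,1/c_1]$, and $\ep\exp(c_2|\bv'\X|)\le C$, for constants $c_1,c_2>0$.
\end{example}

\subsection{FONE as a perturbed gradient descent}

Let $G(\tee)=\ep g(\tee,\xii)$, and define the centered increment
\[
D_S(\x,\y)=\{g_S(\x)-G(\x)\}-\{g_S(\y)-G(\y)\}.
\]
For \emph{any} target point $\bu$, put $\bb=G(\bu)-G(\y)+\ba$. Then \eqref{eq:fone} reads
\begin{equation}\label{eq:key}
\z_t-\bu=\big[\z_{t-1}-\bu-\eta\{G(\z_{t-1})-G(\bu)\}\big]-\eta\{\bb+D_{B_t}(\z_{t-1},\y)\}.
\end{equation}
The square bracket is a gradient step for the population risk, tilted by a linear term so that its minimizer is $\bu$. For the distributed FONE we take $\bu=\hat\tee$. Since $\ba=g_{\mathcal H}(\y)$, this gives
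\begin{equation}\label{eq:b}
\bb=g_{\mathcal H}(\hat\tee)+D_{\mathcal H}(\y,\hat\tee).
\end{equation}
Apart from $g_{\mathcal H}(\hat\tee)$, which vanishes for a smooth loss, every error term is thus a centered increment.

\section{Theoretical Results}
\label{sec:theory}

In the following conditions, $r,\mu,A,t_0,C_0$ are positive constants.

\medskip
\noindent{\tt(A1).} On $\Ball(3r)$, the map $G$ has a continuous symmetric Jacobian $\Sig(\tee)$ with eigenvalues in $[\mu,1/\mu]$. We write $\Sig=\Sig(\tee^*)$.

\medskip
\noindent{\tt(A2).} We have $p\log n=o(m)$, $m\le n\le N$, $N+T=O(n^A)$, $0<\eta\le\mu/2$, and $\log n=o(\eta T)$.

\medskip
We also need one of two moment conditions on $Z=\bv'\{g(\x,\xii)-g(\y,\xii)\}$, required for all unit vectors $\bv$ and all distinct $\x,\y\in\Ball(3r)$.

\medskip
\noindent{\tt(A3).} (Smooth loss.) The loss $f(\cdot,\xii)$ is differentiable, and $\ep\exp(t_0|Z|/\|\x-\y\|)\le C_0$.

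\medskip
\noindent{\tt(A3$^*$).} (Non-smooth loss.) $\ep[Z^2\exp(t_0|Z|)]\le C_0\|\x-\y\|$.

\medskip
These conditions are implied by those of CLZ, both in their general form and in the two examples (see Appendix \ref{app:cond}).

Fix an arbitrarily large constant $M>A$, and let $h=n^{-M}$. For $m\le s\le N$ and $\rho\ge0$, define
\[
\eps_s=\frac{p\log n}{s},\qquad
\omega_s(\rho)=\begin{cases}\sqrt{\eps_s}\,\rho+h&\text{under {\tt(A3)}},\\[2pt]
\sqrt{\eps_s\rho}+\eps_s&\text{under {\tt(A3$^*$)}},\end{cases}
\qquad \sigma=\eps_n+\eta\eps_m .
\]
Lemma \ref{lem:inc} shows that $\|D_S(\x,\y)\|$ is at most of order $\omega_{|S|}(\|\x-\y\|)$, uniformly near $\tee^*$. Together with \eqref{eq:key}, this gives one bound for both kinds of loss.

\begin{proposition}[One round of FONE]\label{prop:round}
Assume {\tt(A1)}, {\tt(A2)}, and either {\tt(A3)} or {\tt(A3$^*$)}. Let $\y,\ba,\bu$ be random vectors such that $(\y,\ba,\bu,\xii_1,\dots,\xii_N)$ is independent of $B_1,\dots,B_T$. Put $\bb=G(\bu)-G(\y)+\ba$. If $\|\y-\tee^*\|+\|\bu-\tee^*\|+\|\bb\|=o_\pr(1)$, then
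\[
\|\z_T-\bu\|=O_\pr(\Delta),\qquad\text{where }\ \Delta=\|\bb\|+\omega_n(\|\y-\bu\|)+\sqrt\eta\,\omega_m(\|\y-\bu\|).
\]
\end{proposition}

The second term of $\Delta$ is the bias from sampling on the first machine only. The third is the mini-batch noise, which the iteration damps by the factor $\sqrt\eta$.

\subsection{Smooth loss}

\begin{theorem}[Distributed FONE, smooth loss]\label{thm:smooth}
Assume {\tt(A1)}, {\tt(A2)}, {\tt(A3)}, and $\|\hat\tee_0-\tee^*\|+\|\hat\tee-\tee^*\|=o_\pr(1)$. For every fixed $K$,
\begin{equation}\label{eq:smooth}
\|\hat\tee_K-\hat\tee\|=O_\pr\big(\sigma^{K/2}\|\hat\tee_0-\hat\tee\|+n^{-M}\big).
\end{equation}
In particular, let $p=O(n^{\kappa_1})$ and $\eta=n^{-\delta_2}$, where $0<\kappa_1<1$ and $\delta_2>0$. For every $\gamma>0$ and every $K>2\gamma/\min(1-\kappa_1,\delta_2)$, we have $\|\hat\tee_K-\hat\tee\|=O_\pr(n^{-\gamma})$.
\end{theorem}

The last assertion contains Theorem 3.3 of CLZ. That theorem assumes polynomial rates of convergence for $\hat\tee_0$ and $\hat\tee$, which control the remainder of the Newton step. Here consistency is enough.

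\subsection{Non-smooth loss}

For a non-smooth loss, the chosen subgradients need not sum to zero at $\hat\tee$. Following CLZ, we let $q_N$ bound the size of their sum.

\begin{theorem}[Distributed FONE, non-smooth loss]\label{thm:non}
Assume {\tt(A1)}, {\tt(A2)}, {\tt(A3$^*$)}, and $\|\hat\tee_0-\tee^*\|+\|\hat\tee-\tee^*\|=o_\pr(1)$. Suppose that $\|\sum_{i=1}^Ng(\hat\tee,\xii_i)\|=O_\pr(q_N)$ with $q_N=o(N)$. For every fixed $K$,
\begin{equation}\label{eq:non}
\|\hat\tee_K-\hat\tee\|=O_\pr\Big(\frac{q_N}{N}+\eps_n+\sqrt\eta\,\eps_m+\sigma^{1-2^{-K}}\Big).
\end{equation}
In particular, let $p=O(n^{\kappa_1})$ and $\eta=n^{-\delta_2}$, where $0<\kappa_1<1$ and $\delta_2>0$. For every $0<\gamma<1$ and every $K$ with $2^{-K}<\min\{(1-\gamma)(1-\kappa_1),\delta_2/2\}$,
\begin{equation}\label{eq:non2}
\|\hat\tee_K-\hat\tee\|=O_\pr\Big(\frac{q_N}{N}+\sqrt\eta\,\frac{p\log n}{m}+\Big(\frac{p\log n}{n}\Big)^\gamma\Big).
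\end{equation}
\end{theorem}

The bound \eqref{eq:non2} contains Theorem 3.5 of CLZ. As $\gamma\to1$, the number of rounds required here grows like $\log\{1/(1-\gamma)\}$, while the original argument gives order $1/(1-\gamma)$.

\section{Inference: estimating $\Sig^{-1}\bw$}
\label{sec:inf}

The limiting variance of a contrast $\bw'\hat\tee$ involves the vector $\Sig^{-1}\bw$. To estimate vectors of this form, CLZ run one round from $\y=\hat\tee_0$ on a single machine, so that we may take $N=n$, and estimate $\Sig^{-1}\ba$ by $\hat\tee_0-\z_T$. Their bounds for this estimator are not needed in Section \ref{sec:theory}. They follow from Proposition \ref{prop:round} by another choice of $\bu$.

\begin{corollary}[Estimating $\Sig^{-1}\ba$ and $\Sig^{-1}\bw$]\label{cor:inf}
Assume {\tt(A1)}, {\tt(A2)}, and either {\tt(A3)} or {\tt(A3$^*$)}, and let $\|\Sig(\tee)-\Sig\|\le C\|\tee-\tee^*\|$ on $\Ball(3r)$. If $\|\hat\tee_0-\tee^*\|=O_\pr(d_n)$ and $\|\ba\|=O_\pr(\tau_n)$ with $d_n,\tau_n\to0$, then
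\begin{equation}\label{eq:inf}
\|\hat\tee_0-\z_T-\Sig^{-1}\ba\|=O_\pr\big(\tau_nd_n+\tau_n^2+\omega_n(\tau_n)+\sqrt\eta\,\omega_m(\tau_n)\big).
\end{equation}
In particular, if $\ba=\tau_n\bw$ with $\|\bw\|=1$, then
\[
\Big\|\frac{\hat\tee_0-\z_T}{\tau_n}-\Sig^{-1}\bw\Big\|=
\begin{cases}
O_\pr\big(d_n+\eps_n^{1/2}+\sqrt\eta\big)&\text{under {\tt(A3)}, for }\tau_n=\eps_n^{1/2},\\[3pt]
O_\pr\big(d_n+\eps_n^{1/3}+\sqrt\eta\,(1+\eps_m\eps_n^{-1/3})\big)&\text{under {\tt(A3$^*$)}, for }\tau_n=\eps_n^{1/3}.
\end{cases}
\]
\end{corollary}

We have $\omega_m(\tau_n)\le\tau_n+h$ under {\tt(A3)}, and $\omega_m(\tau_n)\le\tau_n+2\eps_m$ under {\tt(A3$^*$)}. Hence \eqref{eq:inf} gives the rates in Propositions 3.2 and 3.4 of CLZ. The last display gives those in their Theorems 4.1 and 4.2.

\section{Conclusions}
\label{sec:conc}

The convergence theory of FONE follows from the identity \eqref{eq:key} and one bound on subgradient increments. The two kinds of loss differ only in the modulus $\omega_s$ and in the size of $g_{\mathcal H}(\hat\tee)$. Convexity of the sample losses is a standing assumption of CLZ, although their maximal inequality does not exploit it. We use it once, through Lemma \ref{lem:mono}. The remaining argument therefore also applies to non-convex losses that satisfy {\tt(A1)} and the conclusion of Lemma \ref{lem:inc}.

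\appendix

\section{Verification of the Conditions}
\label{app:cond}

This appendix only checks that our hypotheses cover those of CLZ. Their assumptions on $p,m,N,\eta,T$ give {\tt(A2)} for large $n$.

Their general condition {\tt(C2)} says that the population Hessian $\Sig(\tee)$ is $C_1$-Lipschitz, and that the eigenvalues of $\Sig$ lie in $[c_1,1/c_1]$. This gives {\tt(A1)} with $\mu=c_1/2$ and $r=c_1/(6C_1)$, as well as the extra hypothesis of Corollary \ref{cor:inf}. Their {\tt(C3)} includes a bound $|Z|\le U\|\x-\y\|$ with $\ep e^{t_0U}\le C$, which gives {\tt(A3)}. The second inequality in their {\tt(C3$^*$)} is {\tt(A3$^*$)}. We do not use the other parts of {\tt(C3)} and {\tt(C3$^*$)}.

For the examples we repeat the relevant part of the verification in CLZ. Let $\be=(\x-\y)/\|\x-\y\|$ and $\psi(t)=e^t/(1+e^t)^2$. The Hessian $\Sig(\tee)$ is $\ep[\X\X'\psi(\X'\tee)]$ in Example \ref{ex:log}, and $\ep[\X\X'\pi_{\X}(\X'(\tee-\tee^*))]$ in Example \ref{ex:qr}. Both are bounded and Lipschitz, because $\psi$ and $\pi_{\X}$ are, and $\ep[(\bv'\X)^2(1+|\be'\X|)]\le C$.

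In Example \ref{ex:log}, for a large constant $k$,
\[
\bv'\Sig\bv\ge\psi(k)\big\{c_1-k^{-1}\ep[(\bv'\X)^2|\X'\tee^*|]\big\}\ge\psi(k)c_1/2,
\]
so {\tt(C2)} holds. Condition {\tt(A3)} follows from $|Z|/\|\x-\y\|\le|\bv'\X||\be'\X|\le\max\{(\bv'\X)^2,(\be'\X)^2\}$.

In Example \ref{ex:qr}, the eigenvalue bounds in {\tt(C2)} are assumed. Moreover, $|Z|\le|\bv'\X|$, and $Z=0$ unless $Y$ lies between $\X'\x$ and $\X'\y$. With $t_0=c_2/2$, the bounded density and H\"older's inequality give
\[
\ep[Z^2e^{t_0|Z|}]\le C\|\x-\y\|\,\ep\big[(\bv'\X)^2|\be'\X|e^{t_0|\bv'\X|}\big]\le C\|\x-\y\|,
\]
which is {\tt(A3$^*$)}.

\section{Proofs of the Results in Section \ref{sec:theory}}
\label{app:main}

From now on $n$ is large, so that $h\le\eps_s\le1$ for $m\le s\le N$. The modulus $\omega_s(\rho)$ increases with $\rho$ and decreases with $s$. For $\rho,\nu\ge0$ and $\sqrt{\eps_s}\le\alpha\le1$, it satisfies
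\begin{equation}\label{eq:omega}
\omega_s(\rho)\ge h,\qquad \omega_s(\rho+5h)\le6\,\omega_s(\rho),\qquad \omega_s(\rho+\nu)\le\alpha\nu+2\omega_s(\rho)/\alpha .
\end{equation}
Indeed, $\omega_s(\rho+\nu)-\omega_s(\rho)$ equals $\sqrt{\eps_s}\,\nu$ under {\tt(A3)}, and is at most $\sqrt{\eps_s\nu}\le\alpha\nu+\eps_s/\alpha$ under {\tt(A3$^*$)}.

\subsection{Proof of Proposition \ref{prop:round}}

Let $\rho_t=\|\z_t-\bu\|$ and $I_t=I\{\rho_0,\dots,\rho_t\le r\}$. Let $\ep_*$ denote expectation over the mini-batches, given the data and $\y,\ba,\bu$.

Let $R_S$ be as in Lemma \ref{lem:inc}. Since $B_t$ is independent of the data, the tail bound of that lemma holds for $R_{B_t}$. Therefore $\ep R_{B_1}^2\le C$ and, as $T=O(n^A)$, $\max_{t\le T}R_{B_t}=O_\pr(1)$. Given $\delta>0$, we can thus choose a constant $Q\ge1$ such that, for large $n$, the events
\[
\mathcal A=\Big\{\|\y-\tee^*\|\le\frac r2,\ \|\bu-\tee^*\|\le\frac r2,\ \|\bb\|\le\frac{\mu r}2,\ R_{\mathcal H_1}\le Q,\ \ep_*R_{B_1}^2\le Q^2\Big\}
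\]
and $\mathcal B=\{\max_{t\le T}R_{B_t}\le Q\}$ satisfy $\pr(\mathcal A\cap\mathcal B)\ge1-\delta$. We work on $\mathcal A$, which does not involve the mini-batches, and let $C$ depend on $Q$.

Note that $\rho_0\le r$. If $\rho_{t-1}\le r$, then $\z_{t-1}\in\Ball(2r)$ and $\|\z_{t-1}-\y\|\le\rho_0+\rho_{t-1}$. In that case the square bracket in \eqref{eq:key} has norm at most $(1-\mu\eta)\rho_{t-1}$, because the Jacobian of $\tee\mapsto\tee-\eta G(\tee)$ is symmetric with eigenvalues in $[0,1-\mu\eta]$. On $\mathcal B$, since $\omega_m(2r)\to0$, it follows that
\[
\rho_t\le(1-\mu\eta)r+\eta\{\mu r/2+Q\omega_m(2r)\}\le r .
\]
Hence $I_T=1$ on $\mathcal A\cap\mathcal B$.

We now bound the mean square, without restricting to $\mathcal B$. Condition also on $B_1,\dots,B_{t-1}$, and suppose that $I_{t-1}=1$. The only random term in \eqref{eq:key} is then $D_{B_t}(\z_{t-1},\y)$, and its mean is $D_{\mathcal H_1}(\z_{t-1},\y)$. Splitting into squared mean and variance, we get
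\begin{align*}
\ep_*[\rho_t^2\mid B_1,\dots,B_{t-1}]
&\le\big\{(1-\mu\eta)\rho_{t-1}+\eta\|\bb\|+\eta Q\omega_n(\rho_0+\rho_{t-1})\big\}^2+\eta^2Q^2\omega_m(\rho_0+\rho_{t-1})^2\\
&\le\big\{(1-\mu\eta/2)\rho_{t-1}+C\eta\Delta\big\}^2+\eta^2\big\{\mu\rho_{t-1}/2+C\omega_m(\rho_0)\big\}^2\\
&\le(1-\mu\eta/4)\rho_{t-1}^2+C\eta\Delta^2 .
\end{align*}
The second line uses \eqref{eq:omega} with $\alpha=\mu/(2Q)$. For the third, convexity bounds the first square by $(1-\mu\eta/2)\rho_{t-1}^2+C\eta\Delta^2$, and the other term is at most $\mu\eta\rho_{t-1}^2/4+C\eta\Delta^2$ because $\mu\eta\le1/2$. Since $I_t\le I_{t-1}$, iteration gives
\[
\ep_*[\rho_T^2I_T]\le e^{-\mu\eta T/4}r^2+C\Delta^2\le C\Delta^2,
\]
where we used $\log n=o(\eta T)$ and $\Delta\ge n^{-M}$. By Markov's inequality, $\pr(\rho_T>\ell\Delta)\le\delta+C/\ell^2$ for all $\ell>0$ and large $n$. As $\delta$ was arbitrary, $\rho_T=O_\pr(\Delta)$.\qed

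\subsection{Proof of Theorems \ref{thm:smooth} and \ref{thm:non}}

Let $e_j=\|\hat\tee_j-\hat\tee\|$, and suppose that $e_{j-1}=o_\pr(1)$, as is the case for $j=1$. Apply Proposition \ref{prop:round} to the $j$-th round with $\bu=\hat\tee$. By \eqref{eq:b}, Lemma \ref{lem:inc} and $\omega_N\le\omega_n$, we have $\|\bb\|\le\|g_{\mathcal H}(\hat\tee)\|+O_\pr(\omega_n(e_{j-1}))=o_\pr(1)$. Thus
\begin{equation}\label{eq:rec}
e_j=O_\pr\big(\|g_{\mathcal H}(\hat\tee)\|+\omega_n(e_{j-1})+\sqrt\eta\,\omega_m(e_{j-1})\big).
\end{equation}
In particular $e_j=o_\pr(1)$, so \eqref{eq:rec} holds for every fixed $j$.

For a smooth loss, $g_{\mathcal H}(\hat\tee)=0$ and \eqref{eq:rec} gives $e_j=O_\pr(\sqrt\sigma\,e_{j-1}+h)$. Iterating proves \eqref{eq:smooth}. For the last assertion of Theorem \ref{thm:smooth}, take $M\ge\gamma$ and note that $\sigma=O(n^{-\min(1-\kappa_1,\delta_2)}\log n)$.

For a non-smooth loss, put $\beta=q_N/N+\eps_n+\sqrt\eta\,\eps_m$. Then \eqref{eq:rec} gives $e_j=O_\pr(\beta+\sqrt{\sigma e_{j-1}})$. Since $e_0=O_\pr(1)$ and $\sigma\le\beta$, induction yields $e_j=O_\pr(\beta+\sigma^{1-2^{-j}})$, which is \eqref{eq:non}. Finally, $\sigma\ge1/n$, so the stated condition on $K$ implies
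\[
\sigma^{1-2^{-K}}\le n^{2^{-K}}(\eps_n+\eta\eps_m)=O(\eps_n^\gamma+\sqrt\eta\,\eps_m).
\]
This proves \eqref{eq:non2}.\qed

\section{Proof of the Result in Section \ref{sec:inf}}

Apply Proposition \ref{prop:round} with $\y=\hat\tee_0$ and $\bu=\y-\Sig^{-1}\ba$. Then $\|\y-\bu\|=O_\pr(\tau_n)$ and, with probability tending to one,
\[
\bb=\int_0^1\big\{\Sig-\Sig(\y+t(\bu-\y))\big\}\Sig^{-1}\ba\,dt .
\]
Hence $\|\bb\|=O_\pr(\tau_nd_n+\tau_n^2)$. Since $\omega_s(c\rho)\le c\,\omega_s(\rho)$ for $c\ge1$, we obtain \eqref{eq:inf}. The other two bounds of Corollary \ref{cor:inf} follow on dividing by $\tau_n$ and using the bounds on $\omega_m(\tau_n)$ noted after the corollary.\qed

\section{Technical Lemmas}
\label{app:lemmas}

We use two standard facts about nets (see, e.g., \citealp[Chapter 4]{vershynin2018}). A ball or sphere of radius $\rho$ in $\R^p$ contains a $\nu$-net with at most $(1+2\rho/\nu)^p$ points. If $\mathcal V$ is a $1/2$-net of the unit sphere, then $\|\x\|\le2\max_{\bv\in\mathcal V}\bv'\x$ for all $\x$. Fix such a $\mathcal V$ and an $h$-net $\mathcal N$ of $\Ball(3r)$, so that $|\mathcal N|^2|\mathcal V|\le n^{Cp}$. We may assume that $3h\le r$. For $\x\in\Ball(2r)$, let $\bar\x$ be a point of $\mathcal N$ within distance $h$ of $\x$.

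A map $\varphi:\R^p\to\R^p$ is \emph{monotone} if $\{\varphi(\x)-\varphi(\y)\}'(\x-\y)\ge0$ for all $\x,\y$. Every $g_S$ is monotone, being a subgradient of a convex function.

\begin{lemma}\label{lem:mono}
Let $\varphi$ be monotone and $\x\in\Ball(2r)$. There is a point $\tilde\x\in\mathcal N$ with $\|\tilde\x-\bar\x\|\le5h$ and
\[
\|\varphi(\x)-\varphi(\bar\x)\|\le2\|\varphi(\tilde\x)-\varphi(\bar\x)\|.
\]
\end{lemma}

\begin{proof}
Write $\varphi(\x)-\varphi(\bar\x)=\|\varphi(\x)-\varphi(\bar\x)\|\,\bv$ with $\|\bv\|=1$. Choose $\tilde\x\in\mathcal N$ within distance $h$ of $\x+3h\bv$. Then $\bv'(\tilde\x-\x)\ge2h$ and $\|\tilde\x-\x\|\le4h$. By monotonicity,
\[
2h\|\varphi(\x)-\varphi(\bar\x)\|\le\{\varphi(\x)-\varphi(\bar\x)\}'(\tilde\x-\x)\le\{\varphi(\tilde\x)-\varphi(\bar\x)\}'(\tilde\x-\x)\le4h\|\varphi(\tilde\x)-\varphi(\bar\x)\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inc}
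Assume {\tt(A1)}, {\tt(A2)}, and either {\tt(A3)} or {\tt(A3$^*$)}. For large $n$ and every fixed $S\subseteq\mathcal H$ of size $s\ge m$, there is a function $R_S\ge0$ of the data such that
\[
\|D_S(\x,\y)\|\le R_S\,\omega_s(\|\x-\y\|)\quad\text{for all }\x,\y\in\Ball(2r),
\]
and $\pr(R_S>C\ell)\le n^{-\ell}$ for all $\ell\ge1$. The constant $C$ does not depend on $S$ or $\ell$.
\end{lemma}

\begin{proof}
Fix distinct $\x,\y\in\mathcal N$ and $\bv\in\mathcal V$, and let $Z$ be as in Section \ref{sec:theory}. Put $\omega=\omega_s(\|\x-\y\|)$ and $\lambda=t_0\eps_s/(2\omega)$. Under {\tt(A3)}, we have $\lambda\|\x-\y\|\le t_0\sqrt{\eps_s}/2\le t_0/2$. Under {\tt(A3$^*$)}, we have $\lambda\le t_0$ and $\lambda^2\|\x-\y\|\le t_0^2\eps_s$. In both cases, the inequality $e^z\le1+z+z^2e^{|z|}$ gives
\[
\log\ep e^{\lambda(Z-\ep Z)}\le\lambda^2\ep[Z^2e^{\lambda|Z|}]\le C\eps_s .
\]
Now $\bv'D_S(\x,\y)$ is the average of $s$ independent copies of $Z-\ep Z$, and $s\eps_s=p\log n$. By Markov's inequality,
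\[
\pr\{\bv'D_S(\x,\y)>\ell\omega\}\le\exp(Cs\eps_s-s\lambda\ell\omega)=n^{p(C-t_0\ell/2)}.
\]
A union bound over at most $n^{Cp}$ triples $(\x,\y,\bv)$ shows that
\[
W=\max_{\x,\y\in\mathcal N}\frac{\|D_S(\x,\y)\|}{\omega_s(\|\x-\y\|)}\quad\text{satisfies}\quad\pr(W>C\ell)\le n^{-\ell}\quad\text{for all }\ell\ge1 .
\]

Next let $\x,\y\in\Ball(2r)$ be arbitrary, and write $D_S(\x,\y)=D_S(\x,\bar\x)+D_S(\bar\x,\bar\y)-D_S(\y,\bar\y)$. By \eqref{eq:omega}, the middle term has norm at most $6W\omega_s(\|\x-\y\|)$. Since $G$ is $(1/\mu)$-Lipschitz, Lemma \ref{lem:mono} with $\varphi=g_S$ and \eqref{eq:omega} give
\[
\|D_S(\x,\bar\x)\|\le2\|g_S(\tilde\x)-g_S(\bar\x)\|+h/\mu\le2W\omega_s(5h)+11h/\mu\le(12W+11/\mu)\,\omega_s(0).
\]
The same bound holds for $D_S(\y,\bar\y)$. Hence we may take $R_S=30W+22/\mu$.
\end{proof}

\end{document}
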